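# On the stability of the coincidence of centralized and distributed reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion frame system offers two reconstruction procedures, a centralized and a distributed one. We ask whether a system for which they differ by $\delta$ lies near a system for which they coincide, uniformly in the dimension. If the underlying fusion frame is Parseval, we find such a system at mean square distance $O(\delta^{1/3})$, and we show that the exponent $1/3$ is optimal. Without tightness there is no uniform estimate at all, even if every frame bound involved is arbitrarily close to $1$. In the operator norm, stability already fails for Parseval fusion frames.

## 1 Introduction

Fusion frames were introduced in [6] as a tool for assembling a global frame from local frames on subspaces. In the resulting fusion frame system, a signal can be recovered with the canonical dual of the global frame. It can also be recovered on each subspace first, after which the pieces are fused. Casazza, Kutyniok and Li [7] asked when these *centralized* and *distributed* reconstructions agree, and proved that they do for orthonormal fusion bases. Köhldorfer and Balazs [15, Theorem 4.9] extended this to fusion Riesz bases, by means of identities between the frame-related operators of the system.

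Here we ask whether *approximate* agreement is always explained by exact agreement in a nearby system. The question has the form of the Paulsen problem for equal norm Parseval frames [11, 17], and the issue is again independence of the dimension. It does not seem to have been considered before.

The answer depends on tightness. For Parseval fusion frames it is positive, with Hölder exponent $1/3$ (Theorem 4.3). This exponent is optimal already for twelve subspaces, and the same examples give a negative answer in the operator norm (Theorem 4.4). For fusion frames that are only nearly Parseval, the difference of the two reconstructions can tend to zero while the distance to exact agreement stays bounded below (Theorem 4.6).

Several of our tools come from the study of almost commuting matrices. The spectral rounding in Theorem 4.3 goes back to Glebsky [10] and Filonov and Kachkovskiy [9]. It was sharpened by Bansil and Kachkovskiy [2], who also treat one matrix against a tuple, and we claim no novelty for that step. Operator norm obstructions were found by Voiculescu [19] and Choi [8]. Spectral gap and nearly trivial commutation factors were used to disprove Hilbert–Schmidt stability of groups in [13, 14]. Those results do not apply to non-tight fusion frames, where a nearby system only yields relations between non-unitary operators, valid up to small rank. We prove a rigidity result for such relations and combine it with the linearity test of Blum, Luby and Rubinfeld [5], with noise added in the manner of Håstad [12].

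## 2 Preliminaries

All Hilbert spaces carrying frames are complex and finite-dimensional, all index sets are finite, and $d=\dim\mathcal H$. We write $\mathcal I$ for the identity, $\pi_W$ for the orthogonal projection onto $W$, and $\mathcal R$, $\mathcal N$ for range and kernel. The operator norm is $\|\cdot\|$ and the unnormalized Hilbert–Schmidt norm is $\|\cdot\|_2$.

### 2.1 Fusion frame systems

Let $V=(V_i,v_i)_{i\in I}$ be subspaces spanning $\mathcal H$, with weights $v_i>0$. Put $\pi_i=\pi_{V_i}$ and $r_i=\dim V_i$. The synthesis, analysis and fusion frame operators are
$$D_V(f_i)_i=\sum_i v_if_i,\qquad C_V=D_V^*,\qquad S_V=\sum_i v_i^2\pi_i .$$
Fusion frame bounds are constants with $A_V\mathcal I\le S_V\le B_V\mathcal I$, and $V$ is *Parseval* if $S_V=\mathcal I$. Any tight fusion frame becomes Parseval after rescaling the weights.

A *fusion frame system* $\varphi$ consists of $V$ and frames $(\varphi_{ij})_{j\in J_i}$ for the $V_i$, with common *local bounds* $A\le B$. Let $D_i:\mathbb C^{J_i}\to V_i$ be the local synthesis operators, $S_i=D_iD_i^*$ and $G_i=D_i^*D_i$. We extend $S_i$ by zero on $V_i^\perp$ when convenient. The global frame $v\varphi=(v_i\varphi_{ij})$ satisfies [15, Proposition 4.2]
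$$D_{v\varphi}=D_V\bigoplus_i D_i,\qquad S_{v\varphi}=D_V\Big(\bigoplus_i S_i\Big)C_V. \tag{1}$$
The difference between centralized and distributed reconstruction is
$$\Delta(\varphi)=S_{v\varphi}^{-1}D_{v\varphi}-S_V^{-1}D_V\bigoplus_i S_i^{-1}D_i .$$

**Definition 2.1.** The system $\varphi$ is *concordant* if $\Delta(\varphi)=0$. Its *defect* and its *distance to concordance* are
$$\delta(\varphi)=\frac{\|\Delta(\varphi)\|_2}{\sqrt d},\qquad \operatorname{dist}(\varphi)=\inf_\psi\Big(\frac1d\sum_{i,j}v_i^2\|\varphi_{ij}-\psi_{ij}\|^2\Big)^{1/2}.$$
The infimum runs over all concordant systems $\psi$ for $\mathcal H$ with the same weights and index sets. Their subspaces and bounds are unrestricted.

Note that $\delta\le\|\Delta\|$. Both reconstructions agree on $\mathcal R(D_{v\varphi}^*)$, and the centralized one vanishes on the orthogonal complement. Hence $\delta^2$ is the excess mean squared error, per dimension, of distributed reconstruction under unit white noise.

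### 2.2 Matrix inequalities

We use four standard facts; see [4], and [1] for the second.

- **(M1)** The ordered singular values of $X$ and $Y$ have $\ell^2$-distance at most $\|X-Y\|_2$.
- **(M2)** $\||X|-|Y|\|_2\le\sqrt2\,\|X-Y\|_2$.
- **(M3)** If $X,Y$ are self-adjoint and $|f(x)-f(y)|\le c|x-y|$ for all eigenvalues $x$ of $X$ and $y$ of $Y$, then $\|f(X)Z-Zf(Y)\|_2\le c\|XZ-ZY\|_2$.
- **(M4)** For orthogonal projections $P,Q$ of equal rank, $\|P-Q\|=\|(\mathcal I-Q)P\|$ and $\|P-Q\|_2^2=2\|(\mathcal I-Q)P\|_2^2$. There is a partial isometry $U$ from $\mathcal R(P)$ onto $\mathcal R(Q)$ with $\|U-P\|_2\le\|P-Q\|_2$.

## 3 Spectral gap and relations up to small rank

Both of our counterexamples use the group $GL_3(\mathbb Z)$. It is generated by four involutions $\gamma_1,\dots,\gamma_4$: the two adjacent transpositions, $\operatorname{diag}(-1,1,1)$, and the product of the latter with $\mathcal I+E_{12}$. The following facts are well known.

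**Lemma 3.1.** *(a) There is $\kappa\in(0,1]$ such that, for every finite-dimensional unitary representation $\varrho$ of $GL_3(\mathbb Z)$ and every operator $Z$,*
$$\sum_{a=1}^4\|[\varrho(\gamma_a),Z]\|_2^2\ge\kappa\|Z-\mathcal EZ\|_2^2,$$
*where $\mathcal E$ is the orthogonal projection onto the commutant of $\varrho$.*

*(b) For every prime $p\ge5$, the group has $p-2$ pairwise inequivalent irreducible unitary representations of dimension $N=p^2+p+1$.*

*Proof.* (a) is Kazhdan's property (T) [3], applied to conjugation by $\varrho$.

(b) For each nontrivial character $\chi$ of $\mathbb F_p^*$, take the functions on $\mathbb F_p^3\setminus\{0\}$ with $f(tx)=\chi(t)f(x)$. An intertwiner from the $\chi$-space to the $\chi'$-space has an $SL_3(\mathbb F_p)$-invariant kernel with $k(sx,ty)=\chi'(s)\overline{\chi(t)}k(x,y)$. This kernel is constant on linearly independent pairs, hence zero there. It is therefore determined by the constant $k(x,x)$, which vanishes unless $\chi=\chi'$. ∎

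For such $N$, put $K=\mathbb C^N\otimes\mathbb C^N$, $m=N^2$ and $\omega=e^{2\pi\mathrm i/N}$. Let $\sigma$ and $\chi$ now denote the cyclic shift and the modulation on $\mathbb C^N$, so that $\sigma\chi\sigma^{-1}=\omega\chi$. Consider
$$M_1=\mathcal B(\mathbb C^N)\otimes\mathcal I,\qquad M_2=\mathcal I\otimes\mathcal B(\mathbb C^N),\qquad M_3=\operatorname{span}\{\sigma^a\chi^b\otimes\sigma^a\chi^b\}.$$
The operators $\sigma^a\chi^b$ are mutually orthogonal. Hence the normalized trace $\tau$ on $K$ satisfies
$$\tau(xy)=\tau(x)\tau(y)\qquad(x\in M_j,\ y\in M_l,\ j\ne l). \tag{2}$$
Since $N$ is odd, $\omega^2$ is a primitive $N$-th root of unity. So $M_3$ is a full $N\times N$ matrix algebra, unitarily conjugate to $M_1$. By Lemma 3.1(b), each $M_j$ is the commutant of a representation of $GL_3(\mathbb Z)$ on $K$. Let $\mathcal U_j$ consist of the images of $\gamma_1,\dots,\gamma_4$ in this representation.

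Now let $N\to\infty$. For operators, $o(1)$ refers to the operator norm, and
$$X\equiv Y\quad\text{means}\quad\operatorname{rank}(X-Y)=o(m).$$
The next result turns approximate proportionality into proportionality up to small rank.

**Proposition 3.2.** *Let $x_j\in M_j$ be unitaries and $\zeta_j$ unimodular scalars, with $x_3=x_1x_2$ and $\zeta_3=\zeta_1\zeta_2$. For $u\in\mathcal U_j$ let $u'=u+o(1)$. Suppose that $X_j=x_j+o(1)$ and $Y_j=\zeta_jx_j+o(1)$ satisfy*
$$X_3\equiv X_1X_2,\qquad Y_3\equiv Y_1Y_2,\qquad [X_j,u']\equiv[Y_j,u']\equiv0\quad(u\in\mathcal U_j).$$
*Then $Y_j\equiv\lambda_jX_j$ for scalars $\lambda_j=\zeta_j+o(1)$ with $\lambda_3=\lambda_1\lambda_2$.*

*Proof.* We may assume $\zeta_j=1$. For $z\in\mathbb C^2$ put $z_3=z_1z_2$ and $A_j(z)=z_jX_j^{-1}Y_j-\mathcal I$. Let $t(z)$ be the maximum over $j$ of the $(\lfloor m/10\rfloor+1)$-th largest singular value of $A_j(z)$.

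All singular values of $A_j(z)$ equal $|z_j-1|+o(1)|z_j|$. Thus $t(z)$ attains its minimum $t=o(1)$ at a point with $z_j=1+o(1)$. Fix this point. It suffices to prove $A_j\equiv0$.

Suppose this fails. Pass to a subsequence on which some $\operatorname{rank}(A_j)/m$ is bounded away from zero, and on which either always $t>0$ or always $t=0$. If $t>0$, put $B_j=A_j/t$. If $t=0$, obtain $B_j$ by multiplying the $A_j$ by a common number so large that all nonzero singular values exceed $N$. In both cases, with $Y=z_2Y_2=x_2+o(1)$,
$$[B_j,u']\equiv0\quad(u\in\mathcal U_j),\qquad B_3\equiv X_2^{-1}B_1Y+B_2. \tag{3}$$
On a further subsequence, the singular value distribution of each $B_j$ converges weakly on $[0,\infty]$. Let $\alpha_j\le1/10$ be the limiting mass at $\infty$, and $\alpha=\alpha_1+\alpha_2+\alpha_3$.

*Step 1: $\alpha=0$.* Let $R\to\infty$ so slowly that the projections
$$p_j=1_{[0,R]}(|B_j|),\qquad q_j=1_{(R^2,\infty)}(|B_j|)$$
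satisfy $\tau(p_j)\to1-\alpha_j$ and $\tau(q_j)\to\alpha_j$. We have $\|q_j\xi\|\le R^{-2}\|B_j\xi\|$ for all $\xi$.

By (3), $\|B_ju'\xi\|\le2R\|\xi\|$ on a subspace of codimension $o(m)$ in $\mathcal R(p_j)$. Hence $\|q_ju'p_j\|_2^2=o(m)$, and so $\|(\mathcal I-p_j)up_j\|_2^2=o(m)$. Since $u$ is self-adjoint, $\|[u,p_j]\|_2^2=o(m)$. By Lemma 3.1(a), $p_j$ and $q_j$ have Hilbert–Schmidt distance $o(\sqrt m)$ from $M_j$. For $Q=q_1+q_2+q_3$, equation (2) now gives
$$\tau(Q^2)\le\alpha+\alpha^2+o(1).$$

Among $Y^{-1}\mathcal R(p_1)$, $\mathcal R(p_2)$ and $\mathcal R(p_3)$, take the two subspaces with the smallest $\alpha_j$. Intersect them with the subspace on which the last relation in (3) is an equality. The projection $e$ onto this intersection satisfies $\tau(\mathcal I-e)\le\frac23\alpha+o(1)$.

Each of $B_1Ye$, $B_2e$, $B_3e$ has norm $O(R)$, so $q_1Ye$, $q_2e$, $q_3e$ are $o(1)$. Since $x_2$ commutes with $M_1$, also $\|q_1e\|_2^2=o(m)$. Thus $\tau(Qe)\to0$, and Cauchy–Schwarz gives
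$$\alpha^2=\lim\tau\big(Q(\mathcal I-e)\big)^2\le\tfrac23\alpha(\alpha+\alpha^2).$$
As $\alpha\le3/10$, this forces $\alpha=0$. In the case $t=0$ it follows that $A_j\equiv0$, a contradiction.

*Step 2: the case $t>0$.* Let $\mathcal M$ be a tracial ultraproduct of the algebras $\mathcal B(K)$, and let $\mathcal M_j\subseteq\mathcal M$ be the ultraproduct of the $M_j$. The operators affiliated with $\mathcal M$ form a $*$-algebra, which is the completion of $\mathcal M$ in the measure topology [18].

By Step 1, the classes of the truncations $B_j1_{[0,r]}(|B_j|)$ converge in measure, as $r\to\infty$, to affiliated operators $b_j$. Truncation changes a matrix by a normalized rank which tends to zero with $1/r$ in the limit. Hence the relations (3) pass to the $b_j$ as equalities.

In particular $b_j$ commutes with the unitaries in $\mathcal U_j$, so it is affiliated with $\mathcal M_j$ by Lemma 3.1(a). Since $\mathcal M_1$ and $\mathcal M_2$ commute,
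$$b_3=x_2^{-1}b_1x_2+b_2=b_1+b_2.$$
Let $h_j=\operatorname{Re}b_j$ and $f_j(y)=\tau(e^{\mathrm iyh_j})$. From $e^{\mathrm iyh_3}=e^{\mathrm iyh_1}e^{\mathrm iyh_2}$ and (2) we get $f_3=f_1f_2$ and $f_2=\overline{f_1}f_3$. Hence $|f_1|=1$ near $0$, so $h_1$ is a scalar. The same argument applies to $h_2$ and to the imaginary parts. Thus all $b_j$ are scalars.

Put $z_j'=z_j(1-tb_j)$ for $j=1,2$. Then $z_3'=z_3(1-tb_3+O(t^2))$, and
$$A_j(z')/t=(1+O(t))(B_j-b_j\mathcal I)+O(t)\mathcal I\qquad(j=1,2,3).$$
The right side tends to zero in measure along the ultrafilter. So $t(z')<t$ for some $N$, contrary to minimality. ∎

## 4 Fusion frame systems with small defect

### 4.1 An operator identity

We first describe concordance. Condition (iii) below is a form of the classical criterion for equality of ordinary and generalized least squares [16].

**Proposition 4.1.** *Let $X=\bigoplus_iS_i$. For every $T\in\mathcal B(\mathcal H)$,*
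$$\Delta(\varphi)=S_{v\varphi}^{-1}(D_VX-TD_V)(\mathcal I-C_VS_V^{-1}D_V)X^{-1}\bigoplus_iD_i. \tag{4}$$
*Moreover, the following are equivalent.*

- *(i) $\varphi$ is concordant.*
- *(ii) Some $T\in\mathcal B(\mathcal H)$ agrees with $S_i$ on $V_i$ for every $i$.*
- *(iii) $\bigoplus_iG_i$ commutes with the orthogonal projection onto $\mathcal R(D_{v\varphi}^*)$.*

*Proof.* The term containing $T$ in (4) vanishes, and the remainder equals $\Delta(\varphi)$ by (1). This also shows (ii)⇒(i). For (i)⇒(ii), take $T=S_{v\varphi}S_V^{-1}$.

Since $S_iD_i=D_iG_i$, condition (ii) says that $TD_{v\varphi}=D_{v\varphi}\bigoplus_iG_i$ has a solution $T$. This holds exactly when the self-adjoint operator $\bigoplus_iG_i$ preserves $\mathcal N(D_{v\varphi})$, which is (iii). ∎

In particular, (4) gives
$$\|\Delta(\varphi)\|\le A_V^{-1}A^{-3/2}\Big(\sum_iv_i^2\Big)^{1/2}\max_i\|(S_i-T)\pi_i\|. \tag{5}$$

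### 4.2 Parseval fusion frames

A perturbation that is small in mean square may destroy the lower fusion frame bound. The next lemma restores it.

**Lemma 4.2.** *Let $V$ be Parseval, $T$ self-adjoint, and $V_i'$ $T$-invariant subspaces of dimension $r_i$, with projections $\pi_i'$. Put $\mu=\sum_iv_i^2\|\pi_i-\pi_i'\|_2^2$. Then there are $T$-invariant subspaces $W_i$ of dimension $r_i$ with*
$$\sum_iv_i^2\pi_{W_i}\ge\tfrac1{192}\mathcal I,\qquad\sum_iv_i^2\|\pi_{W_i}-\pi_i'\|_2^2=O(\mu).$$
*The implied constant is absolute.*

*Proof.* We call the last sum the cost. By (M4) and (M1), applied to synthesis operators, we have:

$(*)$ For every $J\subseteq I$, the ordered eigenvalues of $(\sum_Jv_i^2\pi_i)^{1/2}$ and $(\sum_Jv_i^2\pi_i')^{1/2}$ have $\ell^2$-distance at most $\sqrt\mu$.

So $S_{V'}$ has at most $4\mu$ eigenvalues below $1/4$. If $\mu<1/4$, take $W_i=V_i'$. Otherwise put $g=\lceil8\mu\rceil=O(\mu)$ and $\theta=1/48$. Call $i$ *light* if $v_i^2\le\theta$, and *heavy* otherwise. Let
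$$h(n)=\sum_{\rm light}v_i^2\min(r_i,n).$$

*An exchange step.* Suppose $h(n)\ge2\theta n$. For light $i$, choose integers $0\le n_i\le\min(r_i,n)$ with $2\theta n\le\sum v_i^2n_i\le3\theta n$. Choose $T$-invariant subspaces $V_i^-\subseteq V_i'$ of codimension $n_i$.

Given a $T$-invariant subspace $Y$ of dimension at most $n$, pad an orthonormal eigenbasis of $Y$ with zeros to a list of length $n$. Let each light $i$ in turn select the $n_i$ least loaded entries and add $v_i^2$ to their loads. The loads always differ by at most $\theta$, so each ends up at least $\theta$.

Let $W_i$ be a $T$-invariant subspace of dimension $r_i$ containing $V_i^-$ and the selected vectors. The cost is at most $6\theta n$, and $\sum_{\rm light}v_i^2\pi_{W_i}\ge\theta\pi_Y$.

*Case 1: $h(g)\ge2\theta g$.* Use the exchange step with $n=g$, and put $W_i=V_i^-=V_i'$ for heavy $i$. Let $S^-=\sum_iv_i^2\pi_{V_i^-}$. The positive operator $S_{V'}-S^-$ has trace at most $g/16$. Hence $S^-$ has at most $4\mu+g/2\le g$ eigenvalues below $1/8$. Take $Y$ to be the corresponding spectral subspace. Then $S_W\ge\frac18\pi_{Y^\perp}$ and $S_W\ge\theta\pi_Y$, so $S_W\ge\frac\theta2\mathcal I$.

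*Case 2: $h(g)<2\theta g$.* Write $\mathcal I=S_{\rm light}+S_{\rm heavy}$ for the two parts of $S_V$. Every subspace $Y$ satisfies $\operatorname{tr}(\pi_YS_{\rm light})\le h(\dim Y)$. Thus $S_{\rm heavy}$ has fewer than $g$ eigenvalues in $[0,1-2\theta]$. Put $n=\max(0,d-\sum_{\rm heavy}r_i)$. Since $\dim\mathcal N(S_{\rm heavy})\ge n$, we obtain $n<g$ and $h(n)\ge n$.

Let $S'=\sum_{\rm heavy}v_i^2\pi_i'$. By $(*)$, the eigenvalues of $S'^{1/2}$ have $\ell^2$-distance $O(\sqrt\mu)$ from $[1/2,1]^d$. In particular, $\dim\mathcal N(S')=O(\mu)$.

Take orthonormal bases of the heavy $V_i'$ consisting of eigenvectors of $T$. Replace $\dim\mathcal N(S')-n$ redundant members of their union by orthonormal eigenvectors of $T$ in $\mathcal N(S')$. Since $v_i\le1$, this costs $O(\mu)$ and preserves the eigenvalue estimate. So we may assume that $Y=\mathcal N(S')$ has dimension $n$.

Let $F$ be the function of $S'$ which is the identity on $Y$ and moves each nonzero eigenvalue of $S'^{1/2}$, by multiplication, to the nearest point of $[1/2,1]$. For heavy $i$ put $W_i=FV_i'$. By (M4), the cost is at most $2\operatorname{tr}((F-\mathcal I)^2S')=O(\mu)$. The operator $v_i^2F\pi_i'F$ is a positive contraction with range $W_i$. Therefore
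$$\sum_{\rm heavy}v_i^2\pi_{W_i}\ge\theta FS'F\ge\tfrac\theta4\pi_{Y^\perp}.$$
Applying the exchange step to $Y$ gives $S_W\ge\frac\theta4\mathcal I$. ∎

We can now prove the positive result.

**Theorem 4.3.** *Let $\varphi$ be a fusion frame system with local bounds $A,B$, whose fusion frame is Parseval. Then*
$$\operatorname{dist}(\varphi)\le C(A,B)\,\delta(\varphi)^{1/3}.$$
*This bound is achieved by a concordant system with the same subspace dimensions, local bounds $A,B$, and lower fusion frame bound $1/192$.*

*Proof.* Implied constants depend only on $A$ and $B$. Assume $\delta>0$ and put $h=\delta^{1/3}$. Since $\delta\le2A^{-1/2}$, we have $\delta\lesssim h$.

Write $S=S_{v\varphi}$ and $X=\bigoplus S_i$. Then $(D_VX-SD_V)C_V=0$, so (4) with $T=S$ gives
$$\sum_iv_i^2\|S_i-S\pi_i\|_2^2=\|D_VX-SD_V\|_2^2\le B^3d\delta^2. \tag{6}$$
Taking adjoints, we obtain $\sum_iv_i^2\|[S,\pi_i]\|_2^2\lesssim d\delta^2$.

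Let $(e_a)$ be an orthonormal eigenbasis of $S$, with eigenvalues $s_a\in[A,B]$. Put $w_{ab}=\sum_iv_i^2|\langle\pi_ie_a,e_b\rangle|^2$. Then $\sum w_{ab}=d$, and Cauchy–Schwarz gives $\sum w_{ab}|s_a-s_b|\lesssim d\delta$.

A randomly shifted grid of mesh $h$ separates $s_a$ from $s_b$ with probability at most $|s_a-s_b|/h$. Fix a shift for which the separated pairs have total weight $\lesssim d\delta/h=dh^2$. Define $T$ by replacing the eigenvalues of $S$ in each cell by one of them. Then $A\mathcal I\le T\le B\mathcal I$ and $\|S-T\|\le h$. If $\mathcal E$ is the orthogonal projection onto the commutant of $T$, then
$$\sum_iv_i^2\|\pi_i-\mathcal E\pi_i\|_2^2\lesssim dh^2.$$

Diagonalize $T$ and $\mathcal E\pi_i$ simultaneously, and let $\pi_i'$ project onto $r_i$ leading eigenvectors of $\mathcal E\pi_i$. This is a nearest projection of rank $r_i$ to $\mathcal E\pi_i$, so $\|\pi_i-\pi_i'\|_2\le2\|\pi_i-\mathcal E\pi_i\|_2$. Lemma 4.2 and (M4) now provide $T$-invariant subspaces $W_i$ with the stated lower bound, and partial isometries $U_i$ from $V_i$ onto $W_i$ with
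$$\sum_iv_i^2\|U_i-\pi_i\|_2^2\lesssim dh^2.$$

Set $\psi_{ij}=T^{1/2}U_iS_i^{-1/2}\varphi_{ij}$. The local frame operators of $\psi$ are the restrictions $T|_{W_i}$. So $\psi$ has local bounds $A,B$, and it is concordant by Proposition 4.1. Finally, (M3) gives
$$\Big(\sum_j\|\psi_{ij}-\varphi_{ij}\|^2\Big)^{1/2}=\|T^{1/2}U_i-S_i^{1/2}\|_2\le\sqrt B\,\|U_i-\pi_i\|_2+\frac{h\sqrt{r_i}+\|S\pi_i-S_i\|_2}{2\sqrt A}.$$
Square, multiply by $v_i^2$ and sum, using (6) and $\sum_iv_i^2r_i=d$. ∎

The exponent cannot be improved, even if the nearby system may have arbitrary bounds.

**Theorem 4.4.** *There are constants $c,C>0$ and, for arbitrarily large $L$, fusion frame systems $\varphi$ such that*
$$\|\Delta(\varphi)\|\le C/L,\qquad\operatorname{dist}(\varphi)\ge cL^{-1/3}.$$
*Their local bounds are $1$ and $4$, and their fusion frames are Parseval with at most twelve subspaces. Moreover, $\|D_{v\varphi}-D_{v\psi}\|\ge c$ for every concordant $\psi$ with the same weights and index sets.*

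*Proof.* Let $L=p-2$, and take $\varrho_1,\dots,\varrho_L$ from Lemma 3.1(b). Let $\mathcal H=\bigoplus_{x=1}^L\mathbb C^N$, with coordinate projections $e_x$. Put $u_a=\bigoplus_x\varrho_x(\gamma_a)$ for $a\le4$. Let $u_5$ interchange the summands $x$ and $x+1$ for odd $x<L$, and let $u_6$ do so for even $x<L$. Unpaired summands are fixed. Set
$$X=\sum_x(1+x/L)e_x,\qquad X_a=\tfrac12(X+u_aXu_a).$$
Then $X_a$ commutes with $u_a$, $\|X_a-X\|\le1/L$, and $X_1=X$.

The eigenspaces of the six involutions $u_a$, with weights $6^{-1/2}$, form a Parseval fusion frame. On each eigenspace of $u_a$, take the image under $X_a$ of an orthonormal basis as local frame. Then (5) with $T=X^2$ gives $\|\Delta\|\lesssim1/L$. These bases identify the coefficient space with $\mathcal H^6$, and $D_{v\varphi}=6^{-1/2}[X_1\ \cdots\ X_6]$.

*Reduction to commuting operators.* Let $\psi$ be concordant. Let $\|\cdot\|_*$ denote either $\|\cdot\|$ or $d^{-1/2}\|\cdot\|_2$, and put
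$$\varepsilon=\|D_{v\varphi}-D_{v\psi}\|_*+1/L.$$
Let $P=(P_{ab})$ project onto $\mathcal R(D_{v\psi}^*)$. The operator $6^{-1/2}[X\ \cdots\ X]^*$ is bounded below by $1$ and lies within $O(\varepsilon)$ of $D_{v\psi}^*$. Its range is the diagonal of $\mathcal H^6$. Hence (M4) gives $\|P_{ab}-\frac16\mathcal I\|_*\lesssim\varepsilon$.

The direct sum of the local Gram operators of $\psi$ has the form $\bigoplus_aG_a'$, where $G_a'$ commutes with $u_a$. It commutes with $P$ by Proposition 4.1. So $Y=(G_1')^{1/2}$ commutes with $u_a'=36P_{1a}u_aP_{a1}$. Using (M2) for the second estimate, we have
$$\|u_a-u_a'\|_*\lesssim\varepsilon,\qquad d^{-1/2}\|X-Y\|_2\lesssim\varepsilon. \tag{7}$$

*Local analysis.* Let $Y=\sum_kt_kQ_k$ be the spectral decomposition, and put
$$q_k(x)=\frac{\operatorname{tr}(e_xQ_k)}N,\qquad b_x=\frac1N\sum_{a,k}\|e_x[u_a,Q_k]\|_2^2.$$
For $w=\sum_k\pm Q_k$ we have $[u_a,w]=[u_a-u_a',w]$. Averaging over the signs gives $\sum_xb_x\lesssim L\varepsilon^2$. In the operator norm case it gives $b_x\lesssim\varepsilon^2$ for every $x$.

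Call $x$ *good* if $b_x\le\kappa/5$. The commutant of $\bigoplus_x\varrho_x$ is spanned by the $e_x$. Applying Lemma 3.1(a) to $e_xQ_k$ and summing over $k$ gives
$$\kappa\Big(1-\sum_kq_k(x)^2\Big)\le b_x.$$
So each good $x$ has a label $k(x)$ with $q_{k(x)}(x)\ge4/5$. If $u\in\{u_5,u_6\}$ interchanges $x$ and $x+1$, then
$$|q_k(x+1)-q_k(x)|=N^{-1}|\operatorname{tr}(e_x[u,Q_k]u)|\le\sqrt{b_x}.$$
Hence adjacent good points have the same label.

*Conclusion.* Let $n\lesssim L\varepsilon^2$ be the number of points that are not good. If $n\ge L/2$, then $\varepsilon\gtrsim1$. Otherwise the good points form at most $n+1$ intervals, whose lengths $\ell$ add up to at least $L/2$. Thus
$$\frac{\|X-Y\|_2^2}d\ge\frac4{5L}\sum_{x\ \rm good}\Big(1+\frac xL-t_{k(x)}\Big)^2\ge\frac{\sum(\ell^3-\ell)}{15L^3}\ge\frac1{120(n+1)^2}-\frac1{15L^2}.$$
By (7) and $\varepsilon\ge1/L$, we get $\varepsilon(n+1)\gtrsim1$. Therefore $\varepsilon+L\varepsilon^3\gtrsim1$, and $\varepsilon\gtrsim L^{-1/3}$. In the operator norm case, a sufficiently small $\varepsilon$ forces $n=0$, so $\varepsilon\gtrsim1$. Both claims follow for large $L$. ∎

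### 4.3 Nearly Parseval fusion frames

Without tightness, the eigenspaces of the operator $T$ in Proposition 4.1 need not be orthogonal. Their intersections with each $V_i$ must still be orthogonal. We use this constraint to encode operator equations, following von Staudt's idea of expressing products through incidences. We keep the notation of Section 3 and write $X^g=gXg^{-1}$.

**The equations.** Take variables $F_{sj},\hat F_{sj}$ for $s\le5$, $j\le3$, and $P_s,Q_s$ for $s\le3$. Impose the relations
$$F_{s3}=F_{s1}F_{s2},\qquad\hat F_{sj}=F_{sj}^{\,g}\quad(g\in\{\mathcal I\}\cup\mathcal U_j), \tag{8}$$
$$P_s=F_{s1}^{\,\sigma\otimes\mathcal I},\qquad Q_s=P_sF_{5s},\qquad Q_s=F_{s1}F_{4s}\qquad(s\le3). \tag{9}$$
Each relation has the form $Y=X^g$ or $Z=XY$, with distinct variables. Their number does not depend on $N$.

Give each variable a *type*, which is an ordered pair of distinct labels from $\{1,2,3\}$.

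- For $s=4,5$, the types of $F_{s1},F_{s2},F_{s3}$ are $(1,2),(2,3),(1,3)$.
- For $s\le3$, let $(b,c)$ be the type of $F_{4s}$ and $a$ the remaining label. Then $F_{s1},P_s$ have type $(a,b)$, $F_{s2}$ has type $(b,c)$, and $F_{s3},Q_s$ have type $(a,c)$.
- $\hat F_{sj}$ has the type of $F_{sj}$.

Thus the types agree in each relation $Y=X^g$, and they compose in each relation $Z=XY$.

A *test* is a triple $i=(k,l,z)\in\mathbb Z_N^2\times\{0,1\}$. Put $(k_1,k_2,k_3)=(k,l,k+l+z)$. The test assigns the following unitaries on $K$ to the variables:
$$(F_{sj})_j=(\chi^{k_s}\otimes\mathcal I,\ \mathcal I\otimes\chi^{k_s},\ \chi^{k_s}\otimes\chi^{k_s}),\qquad P_s=Q_s=\omega^{k_s}F_{s1}\qquad(s\le3),$$
$$(F_{4j})_j=(\omega^k\mathcal I,\omega^l\mathcal I,\omega^{k+l}\mathcal I),\qquad F_{5j}=\mathcal I,\qquad\hat F_{sj}=F_{sj}.$$
We write $X(i)$ for the value of the variable $X$. All relations hold exactly, except $Q_3=F_{31}F_{43}$, whose error has norm at most $2\pi/N$. The additional index $i=0$ assigns $\mathcal I$ to every variable, and this satisfies all relations.

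**The system.** A *vertex* $\nu$ is a variable or a relation. Let $H_\nu$ be a direct sum of copies of $K$, called *axes*, one for each label occurring at $\nu$. Put $\mathcal H=\bigoplus_\nu H_\nu$, so that $d$ is a fixed multiple of $m$.

If the variable $X$ occurs in the relation $\rho$, let $J_{X\rho}:H_\rho\to H_X$ be the restriction of coordinates. There is one exception: for the variable $Y$ of a relation $Y=X^g$, put $J_{Y\rho}=g\oplus g$. Let $J$ be the self-adjoint operator on $\mathcal H$ whose nonzero blocks are these and their adjoints. Its norm is bounded independently of $N$.

For $i$ a test or $i=0$, define subspaces $L_{i\nu}\subseteq H_\nu$ by
$$\begin{aligned}
L_{iX}&=\{\xi:\xi_a=X(i)\xi_b\}^\perp&&\text{for a variable $X$ of type }(a,b),\\
L_{i\rho}&=\{\xi:\xi_a=X(i)\xi_b\}&&\text{for }\rho:\ Y=X^g,\\
L_{i\rho}&=\{\xi:\xi_a=X(i)\xi_b,\ \xi_b=Y(i)\xi_c\}&&\text{for }\rho:\ Z=XY.
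\end{aligned}$$
We also use the labels $a=1,2,3$ as indices. Let $L_{a\rho}$ be the $a$-axis of $H_\rho$, or zero if there is none. Let $L_{aX}$ be the sum of the axes of $H_X$ with label different from $a$.

Give the indices $0,1,2,3$ squared weight $1/8$, and each test squared weight $1/(4N^2)$. For each of these indices $i$ and each $\nu$ with $L_{i\nu}\ne H_\nu$, add a *complementary* index of the same weight, whose only nonzero subspace is $H_\nu\ominus L_{i\nu}$.

For every index, choose isometries $E_{i\nu}$ from coordinate spaces onto the $L_{i\nu}$, and put $E_i=\bigoplus_\nu E_{i\nu}$. By construction,
$$\sum_iv_i^2E_iE_i^*=\mathcal I,\qquad\sum_iv_i^2=O(1),\qquad\|E_i^*JE_i\|=O(1/N). \tag{10}$$

Fix a small $\eta>0$ and distinct numbers $t_\nu\in[1,1+\eta]$, independently of $N$. Let $\Lambda=(\mathcal I+\eta J)^{1/2}$ and $\Theta=\bigoplus_\nu t_\nu\mathcal I$. The system $\varphi_N$ is defined by the local synthesis operators
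$$D_i=\Lambda\Theta^{1/2}E_i.$$

Its local bounds are $1+O(\eta)$. So are its fusion frame bounds, by (10) and the formula $\pi_i=\Lambda E_i(E_i^*\Lambda^2E_i)^{-1}E_i^*\Lambda$. With $\Theta_i=E_i^*\Theta E_i$ and $T=\Lambda\Theta\Lambda^{-1}$, we have
$$G_i=\Theta_i+O(1/N),\qquad(S_i-T)D_i=D_i(G_i-\Theta_i).$$
Hence (5) gives
$$\|\Delta(\varphi_N)\|=O(1/N). \tag{11}$$

The next lemma recovers the equations from a nearby concordant system.

**Lemma 4.5.** *Suppose that $\operatorname{dist}(\varphi_N)\to0$ along a subsequence. Then a proportion $1-o(1)$ of the tests $i$ admit values $X'(i)=X(i)+o(1)$ for all variables, such that*
$$Y'(i)\equiv X'(i)^{g_\rho}\quad\text{for }\rho:Y=X^g,\qquad Z'(i)\equiv X'(i)^{h_\rho}\,Y'(i)^{h_\rho'}\quad\text{for }\rho:Z=XY.$$
*Here $g_\rho=g+o(1)$ and $h_\rho,h_\rho'=\mathcal I+o(1)$ do not depend on $i$, and all estimates are uniform in these tests.*

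*Proof.* Choose concordant systems with local synthesis operators $D_i'$ such that $\sum_iv_i^2\|D_i-D_i'\|_2^2=\epsilon^2d$, where $\epsilon\to0$. Call $i$ *good* if $\|D_i-D_i'\|_2^2\le\epsilon d$. The other indices have total squared weight at most $\epsilon$. So a proportion $1-o(1)$ of the tests is good, and eventually so are $0,1,2,3$ and their complementary indices. From now on we consider only good indices.

Write $X\approx Y$ if $X-Y$ is the sum of an operator of norm $o(1)$ and one of rank $o(m)$. This holds whenever $\|X-Y\|_2^2=o(m)$.

*Step 1: exact orthogonality.* Let $T'$ be given by Proposition 4.1(ii) for the concordant system. Partition $\mathbb R$ into fixed intervals $I_\nu$, with $t_\nu$ in the interior of $I_\nu$. Let $\tilde H_\nu$ be the image under $\Lambda^{-1}$ of the sum of the eigenspaces of $T'$ with eigenvalues in $I_\nu$. The spaces $\tilde H_\nu$ are linearly independent.

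Let $e_{i\nu}$ and $e_{i\nu}'$ be the spectral projections of $\Theta_i$ and $D_i'^*D_i'$ for $I_\nu$. By (M2), $\||D_i'|-\Theta_i^{1/2}\|_2^2=o(m)$. By (M3), $\|e_{i\nu}-e_{i\nu}'\|_2^2=o(m)$. Define
$$Z_{i\nu}=t_\nu^{-1/2}\Lambda^{-1}D_i'e_{i\nu}'\big|_{\mathcal R(e_{i\nu})}.$$
Since $T'D_i'=D_i'D_i'^*D_i'$, we obtain
$$\mathcal R(Z_{i\nu})\subseteq\tilde H_\nu,\qquad Z_{i\nu}\approx E_{i\nu},\qquad Z_{i\nu}^*\Lambda^2Z_{i\nu'}=0\quad(\nu\ne\nu'). \tag{12}$$

*Step 2: common coordinates.* Combining the maps $Z_{i\nu}$ for $i=0$ and for its complementary index at $\nu$ gives a map $\Phi_\nu:H_\nu\to\tilde H_\nu$ which is $\approx$ the inclusion of $H_\nu$. So $\dim\tilde H_\nu\ge\dim H_\nu-o(m)$ for every $\nu$. By independence, $\dim\tilde H_\nu=\dim H_\nu+o(m)$.

Let $R_\nu:\mathcal H\to H_\nu$ be the coordinate projection. After multiplying $\Phi_\nu$ on the right by an operator $\mathcal I+o(1)$, we may assume $R_\nu\Phi_\nu\equiv\mathcal I$. The kernel of $R_\nu$ on $\tilde H_\nu$ then has dimension $o(m)$, and therefore $Z_{i\nu}\equiv\Phi_\nu R_\nu Z_{i\nu}$.

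Put $E_{i\nu}'=R_\nu Z_{i\nu}$, and $J_{X\rho}'=\eta^{-1}\Phi_X^*\Lambda^2\Phi_\rho$ for $X$ occurring in $\rho$. Then $E_{i\nu}'\approx E_{i\nu}$ and $J_{X\rho}'\approx J_{X\rho}$, and (12) gives
$$E_{iX}'^{\,*}J_{X\rho}'E_{i\rho}'\equiv0. \tag{13}$$
Changes of rank $o(m)$ preserve (13). So we may assume $E_{i\nu}'=E_{i\nu}+o(1)$ and $J_{X\rho}'=J_{X\rho}+o(1)$. Put $L_{i\nu}'=\mathcal R(E_{i\nu}')$.

*Step 3: normalization.* The nonzero proper subspaces among $L_{0\nu},\dots,L_{3\nu}$ are the axes and either the diagonal or the antidiagonal. A change of coordinates $\mathcal I+o(1)$ in $H_\nu$ moves the perturbed axes back to the axes. A further block diagonal change $\mathcal I+o(1)$ moves $L_{0\nu}'$ back to $L_{0\nu}$. Transforming the $J_{X\rho}'$ accordingly, we may assume $L_{i\nu}'=L_{i\nu}$ for $i=0,1,2,3$.

For $i=1,2,3$, equation (13) now says that all blocks of $J_{X\rho}'$ between different labels are $\equiv0$. For $i=0$, it says that the two remaining blocks agree up to rank $o(m)$. Denote one of them by $g_{X\rho}$.

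For a good test $i$, the subspaces $L_{i\nu}'$ have the same form as the $L_{i\nu}$, with the defining operators changed by $o(1)$. Let $X'(i)$ be the operator defining $L_{iX}'$. If $X$ has type $(a,b)$, and $\xi_a=X''\xi_b$ on $L_{i\rho}'$, then (13) reads
$$X'(i)\,g_{X\rho}\equiv g_{X\rho}X''.$$
In a relation $Y=X^g$ we have $Y''=X''$, and in a relation $Z=XY$ we have $Z''=X''Y''$. Eliminating the doubly primed operators proves the lemma. ∎

We conclude by showing that Theorem 4.3 has no counterpart, with any rate, for nearly Parseval fusion frames.

**Theorem 4.6.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and a sequence of fusion frame systems $\varphi_N$ such that*
$$\|\Delta(\varphi_N)\|\to0,\qquad\operatorname{dist}(\varphi_N)\ge c.$$
*Their fusion frame bounds and local bounds lie in $[1-\varepsilon,1+\varepsilon]$, and their local frames are Riesz bases.*

*Proof.* Take the systems constructed above, with $\eta$ small enough. In view of (11), it remains to exclude that $\operatorname{dist}(\varphi_N)\to0$ along a subsequence. Assume this, and call the tests provided by Lemma 4.5 good.

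By the perturbed form of (8), each $F_{sj}'(i)$ commutes up to rank $o(m)$ with operators $u+o(1)$, $u\in\mathcal U_j$, that do not depend on $i$. The product relation in (8) also holds up to rank $o(m)$, after conjugating its two factors by $h_\rho$ and $h_\rho'$. So Proposition 3.2 applies to these triples. Its conclusion is uniform over good tests, because the tests may be chosen arbitrarily for each $N$.

For $s=4,5$, compare the triple $(F_{sj}'(i))_j$ with $(\mathcal I,\mathcal I,\mathcal I)$. This gives $F_{sj}'(i)\equiv\lambda_{sj}(i)\mathcal I$, where $\lambda_{s3}=\lambda_{s1}\lambda_{s2}$. The numbers $c_s(i)=\lambda_{4s}(i)/\lambda_{5s}(i)$, $s\le3$, therefore satisfy
$$c_s(i)=\omega^{k_s}+o(1),\qquad c_3(i)=c_1(i)c_2(i).$$
Eliminating $P_s'$ and $Q_s'$ from the perturbed form of (9), we find invertible operators $\theta_s$, independent of $i$, with
$$F_{s1}'(i)^{\theta_s}\equiv c_s(i)F_{s1}'(i). \tag{14}$$

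If two good tests $i,i'$ have the same $k_s$, Proposition 3.2 gives $F_{s1}'(i')\equiv\lambda F_{s1}'(i)$ with $\lambda\ne0$. By (14), $(c_s(i)-c_s(i'))F_{s1}'(i)\equiv0$. Since $F_{s1}'(i)$ is invertible, $c_s(i)=c_s(i')$ for large $N$.

Hence there are functions $f_s:\mathbb Z_N\to\mathbb C\setminus\{0\}$ with $c_s(i)=f_s(k_s)$ for all good tests. At arguments not arising from a good test, put $f_s(k)=\omega^k$. Then $f_s(k)=\omega^k+o(1)$ uniformly in $k$, and
$$f_1(k)f_2(l)=f_3(k+l+z) \tag{15}$$
holds exactly for a proportion $1-o(1)$ of all $(k,l,z)$.

We finish with the self-correction argument of [5]. Fix $h\in\mathbb Z_N$. Applying (15) to $(k+h,l,0)$ and $(k,l+h,0)$ shows that
$$\frac{f_1(k+h)}{f_1(k)}=\frac{f_2(l+h)}{f_2(l)}$$
for a proportion $1-o(1)$ of the pairs $(k,l)$, uniformly in $h$. Fixing a suitable $l$, we see that the left side equals a constant $g(h)$ for a proportion $1-o(1)$ of all $k$. For large $N$ it follows that
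$$g(h+h')=g(h)g(h')\quad\text{for all }h,h',\qquad g(h)=\omega^h+o(1)\quad\text{uniformly in }h.$$
Applying (15) to $(k+1,l,0)$ and $(k,l,1)$ gives $g(1)=1$. Hence $g(h)=1$ for all $h$. This is impossible for $h=(N-1)/2$, where $\omega^h\to-1$. ∎

The number of subspaces in Theorem 4.6 grows with $N$. We do not know whether its conclusion can be achieved with a bounded number of subspaces.

## References

1. H. Araki, S. Yamagami, An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81 (1981).
2. M. Bansil, I. Kachkovskiy, On almost commuting matrices with respect to the normalized Hilbert–Schmidt norm. arXiv:2608.31000.
3. B. Bekka, P. de la Harpe, A. Valette, *Kazhdan's Property (T)*. Cambridge University Press, 2008.
4. R. Bhatia, *Matrix Analysis*. Springer, 1997.
5. M. Blum, M. Luby, R. Rubinfeld, Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.* 47 (1993).
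6. P. G. Casazza, G. Kutyniok, Frames of subspaces. *Contemp. Math.* 345 (2004).
7. P. G. Casazza, G. Kutyniok, S. Li, Fusion frames and distributed processing. *Appl. Comput. Harmon. Anal.* 25 (2008).
8. M.-D. Choi, Almost commuting matrices need not be nearly commuting. *Proc. Amer. Math. Soc.* 102 (1988).
9. N. Filonov, I. Kachkovskiy, A Hilbert–Schmidt analog of Huaxin Lin's theorem. arXiv:1008.4002.
10. L. Glebsky, Almost commuting matrices with respect to normalized Hilbert–Schmidt norm. arXiv:1002.3082.
11. L. Hamilton, A. Moitra, The Paulsen problem made simple. *Israel J. Math.* 246 (2021).
12. J. Håstad, Some optimal inapproximability results. *J. ACM* 48 (2001).
13. A. Ioana, Almost commuting matrices and stability for product groups. arXiv:2108.09589.
14. A. Ioana, P. Spaas, M. Wiersma, Cohomological obstructions to lifting properties for full C\*-algebras of property (T) groups. *Geom. Funct. Anal.* 30 (2020).
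15. L. Köhldorfer, P. Balazs, On the relation of the frame-related operators of fusion frame systems. arXiv:2303.15129.
16. W. Kruskal, When are Gauss–Markov and least squares estimators identical? A coordinate-free approach. *Ann. Math. Statist.* 39 (1968).
17. T. C. Kwok, L. C. Lau, Y. T. Lee, A. Ramachandran, The Paulsen problem, continuous operator scaling, and smoothed analysis. *Proc. STOC* (2018).
18. E. Nelson, Notes on non-commutative integration. *J. Funct. Anal.* 15 (1974).
19. D. Voiculescu, Asymptotically commuting finite rank unitary operators without commuting approximants. *Acta Sci. Math. (Szeged)* 45 (1983).
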